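# The Dictionary Size Needed for State Tracking in Single-Layer Structured Sparse State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

PD-SSM is a state-space model that generates column one-hot transition matrices by mixing $K$ dictionary matrices and taking a hardmax in each column. One layer of state size $N$ can emulate any $N$-state finite-state automaton (FSA), but the known construction spends one dictionary matrix per input letter. We determine how far this can be improved. For $N\ge12$ states, $m\ge3$ letters and state size $N\le d\le2^{N/4}$ per head, the least dictionary size that suffices for all FSAs is

$$K=\Theta\!\left(1+\frac{N\log a}{\log(2ad/N)}\right),\qquad a=\min\{N,\,1+m/d\}.$$

The result concerns exact emulation at all lengths by one layer whose transitions depend only on the current letter. The lower bound allows any number of heads, arbitrary complex diagonals and biases, non-unique state encodings, infinite precision, and any fixed readout network with standard activations. In the same setting, a fixed dictionary size $K\ge5$ forces state size $\Theta(N^2/\log N)$ when $m=N$. The smallest sufficient dictionary has $\Theta(N^2\min\{m,N\})$ entries, and for unrestricted alphabets and $d=N$ the optimal $K$ is $(1+o(1))N$.

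## 1 Introduction

State-space models (SSMs) restrict their transition matrices so that the recurrence can be evaluated by a cheap parallel scan. Diagonal matrices are efficient but limit the automata that can be tracked (Merrill et al. 2024; Shakerinava et al. 2026). Dense matrices remove this limit, at a cost of $\Theta(N^3)$ per scan step with ordinary matrix multiplication.

Terzić et al. (2025) proposed PD-SSM to obtain both advantages. Its transitions are products of a column one-hot matrix $P$ and a diagonal matrix $D$, and they compose in linear time. They prove that one layer of state size $N$ emulates every $N$-state FSA, and that $N-1$ is necessary under unique state encodings.

This guarantee leaves one resource uncounted. The model does not choose $P$ freely, but generates it from a dictionary of $K$ dense matrices. The reported experiments use values such as $K=6$ and $K=32$, whereas the emulation argument uses one matrix for each of the $m$ letters. The successor model, Flash PD-SSM, makes the choice $K=m$ explicit (Terzić et al. 2026). We know of no earlier lower bound on $K$.

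Counting parameters suggests that much could be saved. When $m=N$, a single dictionary matrix has as many entries as the whole transition table. Extra coordinates, extra heads and the input-dependent diagonal offer further places to store that table. This leads to our question:

> *How large must the dictionary be, at a given state size, for one PD-SSM layer to emulate every automaton with $N$ states and $m$ letters?*

We answer it in the single-layer model of Section 2, for state sizes up to $2^{N/4}$ per head.

- We determine the optimal $K$ up to absolute constants, simultaneously in $N$, $m$ and $d$. For unrestricted alphabets and $d$ a power of $N$, we also find the leading constant.
- We show that no choice of state size brings the dictionary below $\Theta(N^2\min\{m,N\})$ entries. At $m=N$ this exceeds the size of the transition table by a factor of order $N$.
- We separate the two published selection mechanisms. Mixing never needs more than $N+1$ matrices, whereas the hard selection of Flash PD-SSM can need $N!/2$.

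## 2 Background

### 2.1 PD-SSM Layers

An FSA has a state set $Q$ of size $N$, an alphabet $\Sigma$ of size $m$, an initial state $q_0$, and maps $\delta_\sigma:Q\to Q$. A word $w$ induces the map $\delta_w$. Logarithms are binary.

A *head* with state size $d$ and dictionary size $K$ has matrices $M_1,\dots,M_K\in\mathbb R^{d\times d}$ and an initial vector $x_0$. Each letter $\sigma$ has a positive probability vector $s_\sigma\in\mathbb R^K$, a complex diagonal matrix $D_\sigma$, and a bias $b_\sigma\in\mathbb C^d$. The *pattern* of $\sigma$ is the map

$$p_\sigma(j)=\arg\max_i\ \sum_{k=1}^K s_{\sigma,k}(M_k)_{ij},$$

with ties resolved toward the smallest index. Column $j$ of $P_\sigma$ is the unit vector at $p_\sigma(j)$, and

$$x_t=P_{\sigma_t}D_{\sigma_t}x_{t-1}+b_{\sigma_t}.$$

A *layer* consists of any finite number of such heads, each with its own parameters. Its state is the concatenation of their states. Since $s_\sigma$, $D_\sigma$ and $b_\sigma$ are arbitrary functions of the letter, the definition covers all embeddings and all position-wise generator networks. A skip connection can be represented by one more head with $D_\sigma=0$.

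### 2.2 Emulating Finite-State Automata

The readout must be restricted in some way. A single real number can store the entire input, after which a lookup table emulates any FSA (compare Terzić et al. 2025, Proposition 4).

**Definition 1 (Emulation).** A set of vectors is *tame* if the family of its translates has finite VC dimension. A layer *emulates* an FSA if there are disjoint tame sets $R_q$, $q\in Q$, such that the state after every word $w$ lies in $R_{\delta_w(q_0)}$.

Finite sets are tame, so unique state encodings are covered, as is any layer with finitely many reachable states. The decision regions of a fixed network built from arithmetic, ReLU, GELU, sigmoid, softmax, normalization and argmax are also tame. They are definable in an o-minimal structure (Wilkie 1999), where definable families have finite VC dimension (Laskowski 1992).

**Definition 2 (Dictionary Complexity).** $\kappa(N,m,d)$ is the least $K$ such that every FSA with $N$ states and $m$ letters is emulated by a layer whose heads have state size $d$ and dictionary size $K$. We write $m=\infty$ when all finite alphabets are allowed.

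Throughout, $c=d/N$. Table 1 summarizes the results.

| Regime | Necessary and sufficient $K$ |
|---|---|
| $d=N$ | $\Theta(\min\{m,N\})$ |
| $m\le d$ | $\Theta(1+m/(c\log 2c))$ |
| $d<m\le dN$ | $\Theta(N\log(2m/d)/\log(2m/N))$ |
| $m\ge dN$ | $\Theta(N\log N/\log d)$ |
| $m=\infty$, $d=N^t$ with $t$ an integer | $(1+o(1))N/t$ |
| Hard selection, $m\le N!/2$ | exactly $m$ |

*Table 1: Dictionary size for single-layer emulation, with $N\ge12$, $m\ge3$ and $N\le d\le2^{N/4}$. The earlier construction uses $K=m$.*

## 3 The Trade-off Between Dictionary Size and State Size

**Theorem 1 (Optimal Dictionary Size).** *Let $N\ge12$, $m\ge3$ and $N\le d\le2^{N/4}$. Put*

$$a=\min\{N,1+m/d\},\qquad \Phi=\frac{N\log a}{\log(2ac)}.$$

*Then $\kappa(N,m,d)=\Theta(1+\Phi)$, with absolute implied constants.*

**Theorem 2 (Unrestricted Alphabets).** *Let $N\ge12$, $N\le d\le2^{N/4}$ and $t=\lfloor\log_N d\rfloor$. Then*

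$$1+\frac{N(\log N-3)}{\log d}\ \le\ \kappa(N,\infty,d)\ \le\ 1+\lceil N/t\rceil .$$

This section presents the lemmas behind both theorems. Appendix A states the published results that we use, and Appendix B contains the proofs.

### 3.1 Decision Trees Inside One Hardmax

Assign to each letter a vector of $\ell$ real *features*. A *test* is a finite list of affine functions of the features, and its outcome is the index of the largest value. In a decision tree of tests, we require this maximum to be unique for every letter that reaches the test. Branches reached by no letter are deleted.

**Lemma 1 (One Row per Leaf).** *Fix $\ell$ features. Suppose that for each $q$, the function $\sigma\mapsto\delta_\sigma(q)$ is computed by a decision tree in which every state labels at most $d/N$ leaves. Then one head with state size $d$ and $K=\ell+1$ emulates the FSA, using one-hot states, $D_\sigma=I$, no bias and a linear readout.*

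The depth of the trees costs nothing. The extra coordinates serve as interchangeable copies of the automaton's states. All our single-layer upper bounds come from this lemma. They remain valid when $D_\sigma$ is a nonzero contractive multiple of $I$, with a readout that locates the nonzero coordinate.

### 3.2 What the Diagonal and the Heads Cannot Do

A general layer need not use one-hot states. The next two lemmas recover enough of that structure for a lower bound. Write $p_w$ for the composed pattern of a word, acting on the coordinates of all heads. Call an FSA *alternating* if its letters are permutations that generate the alternating group $\mathrm{Alt}(Q)$.

**Lemma 2 (The Pattern Determines the Transition).** *If a layer emulates an alternating FSA with $N\ge5$, then $p_w=p_{w'}$ implies $\delta_w=\delta_{w'}$.*

This information could still be spread over many coordinates in many heads. We rule that out with the Unaffected Stabilizer Theorem from Babai's graph isomorphism algorithm.

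**Lemma 3 (Coordinates Carry Sets of States).** *Let $N\ge12$ and $d\le2^{N/4}$, and suppose that a layer with heads of size $d$ emulates an alternating FSA. Then there are a head, an integer $1\le\tau\le N/2$, and a partial map $\lambda$ from the coordinates of that head to $\tau$-subsets of $Q$ with the following property. Every $\tau$-subset $\Delta$ has a coordinate $j_\Delta$ such that*

$$\lambda(j_\Delta)=\Delta,\qquad \lambda(p_\sigma(j_\Delta))=\delta_\sigma(\Delta)\quad\text{for all }\sigma\in\Sigma.$$

*In particular, $d\ge N$.*

In our hard automata, all but two letters move each state within a small block. Lemma 3 lets us inspect a single column for each state, and within that column only the rows associated with its block. Most dictionary entries then play no role, which is why the lower bound exceeds the parameter count.

## 4 Results for the Architecture

### 4.1 Cost of the Generator

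**Corollary 1 (Dictionary Entries).** *Let $N\ge12$ and $m\ge3$. Among all pairs $(d,K)$ with which one layer can emulate every FSA with $N$ states and $m$ letters, the minimum of $Kd^2$ is $\Theta(N^2\min\{m,N\})$.*

Forming the dense mixture takes $Kd^2$ multiplications per token. For $m\ge N$, a universal generator evaluated in this way therefore costs as much as a dense scan step. An implementation that caches each letter's pattern avoids this arithmetic.

### 4.2 FSA Emulation with a Fixed Dictionary

**Corollary 2 (Optimal State Size).** *There is an absolute $\varepsilon>0$ with the following property. If $5\le K\le m/2$ and $K\log m\le\varepsilon N$, then the least state size per head with which one layer can emulate every FSA with $N$ states and $m$ letters is*

$$\Theta\!\left(\frac{Nm}{K\log(m/K)}\right).$$

For $K=6$ and $m=N$, this is $\Theta(N^2/\log N)$. The usual group benchmarks do not reveal this cost.

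**Proposition 1 (Group Word Problems).** *Suppose that $Q$ is a finite group and each letter acts by multiplication with a group element. Then $d=N$ and $K=2$ suffice, for any number of letters.*

In particular, the failure reported by Terzić et al. (2025) on $S_5$ with 32 generators is not caused by a lack of dictionary capacity.

### 4.3 Hard Selection

In *hard selection*, each head stores $K$ patterns and the current letter selects one of them (Terzić et al. 2026). The rest of the model is unchanged.

**Proposition 2 (Hard Selection).** *Let $N\ge12$, $N\le d\le2^{N/4}$ and $2\le m\le N!/2$. With hard selection, the least $K$ that suffices for single-layer emulation of all FSAs with $N$ states and $m$ letters is exactly $m$.*

With all even permutations as letters, hard selection thus needs $N!/2$ matrices, while mixing needs at most $N+1$.

### 4.4 A Second Layer

For fixed $K$ and large $N$, Theorem 2 shows that one layer needs $d>2^{N/4}$ to handle all alphabets. The buffering idea of Peng et al. (2025) shows that the restriction to one layer is essential.

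**Proposition 3 (Two Layers).** *Allow the second layer's input to be an arbitrary function of the first layer's state, and let the readout see both states. Then two layers with $K=2$ and state size $O(N^2)$ emulate every $N$-state FSA, over any alphabet.*

## 5 Conclusion

For one PD-SSM layer, optimal state size and a small dictionary cannot in general be had together. At state size $N$, the worst case needs $\Theta(\min\{m,N\})$ matrices. Additional coordinates reduce this number at the rate given by Theorem 1. In the range of that theorem, complex diagonals, biases and additional heads improve the rate by at most a constant factor.

**Limitations and Future Work.** The lower bounds are worst-case statements about exact emulation at all lengths. They do not cover a convolution or a position encoding in front of the selector. The upper bounds permit large weights and make no claim about learnability. The trade-off for $d>2^{N/4}$, and its analogue for selectors that see several letters, are left open.

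## References

- N. Alon, P. Frankl, V. Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- M. Anthony (2026). Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.
- L. Babai (2016). Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2.
- D. Barrington (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38.
- M. Csikós, A. Kupavskii, N. Mustafa (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.
- J. Dixon, B. Mortimer (1996). *Permutation Groups*. Springer.
- M. Laskowski (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45.
- W. Merrill, J. Petty, A. Sabharwal (2024). The illusion of state in state-space models. *ICML*.
- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal (2026). Why are linear RNNs more parallelizable? arXiv:2603.03612.
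- G. Montúfar, Y. Ren, L. Zhang (2022). Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. arXiv:2104.08135.
- B. Peng et al. (2025). RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456.
- R. Pollack, M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- B. Steinberg (2010). A theory of transformation monoids: combinatorics and representation theory. arXiv:1004.2982.
- A. Terzić, N. Menet, M. Hersche, T. Hofmann, A. Rahimi (2025). Structured sparse transition matrices to enable state tracking in state-space models. *NeurIPS*. arXiv:2509.22284.
- A. Terzić, F. Carzaniga, N. Menet, Y. Biehl, M. Hersche, T. Hofmann, A. Rahimi (2026). Flash PD-SSM: memory-optimized structured sparse state-space models. arXiv:2605.19150.
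- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- A. Wilkie (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen (2018). Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*.

## A Background

### A.1 Geometry

**Fact 1** (Csikós et al. 2018, Theorem 1). There is an absolute $\alpha>0$ such that, for all integers $\ell\ge4$ and $h\ge1$, some set of at least $\alpha\ell h\log(2h)$ points in $\mathbb R^\ell$ is shattered by unions of $h$ half-spaces. For bounded $h$, the vertices of a simplex already suffice.

**Fact 2** (Warren 1968; Pollack and Roy 1993). If $Z\ge V$, then $Z$ real polynomials of degree at most two in $V$ variables have at most $(16eZ/V)^V$ sign patterns in $\{-,0,+\}^Z$. Hence $(44(1+Z/V))^V$ is an upper bound for every $Z$.

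**Fact 3** (Montúfar et al. 2022, Theorem 3.6). Take $N$ lists of $d$ affine functions on $\mathbb R^\ell$. The number of tuples of maximizers attained at points where every list has a unique maximizer is at most

$$\sum_{i\le\ell}\binom Ni(d-1)^i\le2^Nd^\ell.$$

### A.2 Permutation Groups

**Fact 4** (Babai 2016, Theorem 1.3.1(a)). Let $G$ be a finite permutation group whose orbits have size at most $d$. Let $\varphi:G\to\mathrm{Alt}(N)$ be a surjective homomorphism, with $N>\max\{8,2+\log d\}$. Then some point stabilizer $G_j$ satisfies $\varphi(G_j)\ne\mathrm{Alt}(N)$. The proof uses the classification of finite simple groups.

**Fact 5** (from Dixon and Mortimer 1996, Theorem 5.2A). For $N\ge12$, every proper subgroup of $\mathrm{Alt}(N)$ of index less than $\frac12\binom N{\lfloor N/2\rfloor}$ leaves invariant a set of size between $1$ and $N/2$.

## B Proofs

### B.1 Constructions

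**Proof of Lemma 1 (One Row per Leaf).** Every tree is equivalent to a single test with one affine function per leaf. To see this by induction, let the root have functions $f_i$, and let its $i$-th subtree be equivalent to a test with functions $g_{ij}$. Since $\Sigma$ is finite, the functions $Lf_i+g_{ij}$ select the correct leaf for all sufficiently large $L$.

Choose an affine isomorphism from $\mathbb R^\ell$ to $\{s\in\mathbb R^{\ell+1}:\sum_k s_k=1\}$ that sends all the feature vectors to positive vectors $s_\sigma$. Every affine function of the features is then a linear function of $s_\sigma$.

Reserve $\lfloor d/N\rfloor$ coordinates as copies of each state. In a column that is a copy of $q$, assign the leaves of the tree for $q$ to distinct rows, sending a leaf labeled $q'$ to a copy of $q'$. The $K$ dictionary entries at that position are the coefficients of the leaf's linear function. Fill all other positions with a sufficiently negative constant.

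Now $p_\sigma$ sends every copy of $q$ to a copy of $\delta_\sigma(q)$. Start at a copy of $q_0$, and let the readout sum the copies of each state. ∎

We use three kinds of features.

- **Index features.** A single integer feature $v$ can be read by the test with functions $2iv-i^2$, whose unique maximum is at $i=v$.
- **Polynomial features.** Number the letters $1,\dots,m$ and use $\sigma,\sigma^2,\dots,\sigma^{2k}$. Membership in any set $F$ of at most $k$ letters is tested by comparing $\prod_{\rho\in F}(\sigma-\rho)^2$ with $1/2$.
- **Shattered features.** Fact 1 supplies $n$ points in dimension $O(1+n/(h\log2h))$ on which every labeling is computed by a tree with at most $h$ leaves per label. For each label in turn, test the $h$ half-spaces whose union cuts out its points, and stop at the first success. The boundaries can be moved off the points.

**Proof of Proposition 1.** Use one index feature that identifies the letter's group element. For fixed $q$, distinct elements give distinct targets, so each state labels at most one leaf. ∎

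**Proof of the upper bound in Theorem 2.** Split $Q$ into $\lceil N/t\rceil$ groups of at most $t$ states. For each group, introduce an index feature that identifies the tuple of targets of its states. The tree for $q$ reads the feature of the group containing $q$. Each state labels at most $N^{t-1}\le d/N$ leaves. ∎

In particular, $K=N+1$ always suffices.

**Proof of the upper bound in Theorem 1.** If $m\le d$, then $\Phi=\Theta(m/(c\log2c))$. Shattered features with $n=m$ and $h=\lfloor c\rfloor$ give the claim. If $a=N$, the preceding construction gives it.

It remains to treat $2<a<N$, where $a=1+m/d$. Put $h=\lfloor(c/8)^{1/3}\rfloor$. If $h<16a^2$, then $\log(2ac)=O(\log a)$, so $N+1=O(\Phi)$. We may therefore assume $h\ge16a^2$, which gives $\log h=\Theta(\log(2ac))$.

*Step 1: digits.* Fix $q$. Call a target *heavy* if more than $d$ letters lead to it from $q$, and *light* otherwise. Pack the light targets greedily into bundles, closing a bundle as soon as it receives more than $d$ letters. Every bundle receives at most $2d$ letters. Heavy targets and bundles together number at most $m/d+1=a$. The *digit* of $(q,\sigma)$ identifies the heavy target or the bundle containing $\delta_\sigma(q)$.

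Let $t=\lfloor\log h/\log a\rfloor\ge2$, and split $Q$ into $\lceil N/t\rceil$ groups of at most $t$ states. For each group, the tuple of digits partitions the letters into at most $a^t\le h$ *classes*.

*Step 2: hashing.* Take $n=8Nh$ shattered points with at most $h$ leaves per label. Assign an independent uniformly random point to each letter. The same assignment serves all groups.

Fix a group. Within each class $\Gamma$, number the letters assigned to each point by $1,2,\dots$ in alphabetical order, and call this number the letter's *rank*. Put $\mu_\Gamma=|\Gamma|/n$. A letter of $\Gamma$ *overflows* if its rank exceeds $2\mu_\Gamma+h$.

The number of other letters of $\Gamma$ that share a given letter's point has mean and variance at most $\mu_\Gamma$. By Chebyshev's inequality, the letter overflows with probability at most

$$\frac{\mu_\Gamma}{(\mu_\Gamma+h-1)^2}\le\frac1{4(h-1)}\le\frac1{2h}.$$

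Reassigning one letter changes the total number of overflowing letters by at most one. McDiarmid's inequality shows that this total exceeds $m/h$ with probability at most $\exp(-m/(2h^2))$. This is at most $e^{-N}$, since $m>d\ge8h^3N$. There are at most $N$ groups, so we can fix an assignment under which each group has at most $m/h$ overflowing letters.

*Step 3: features.* Give each letter its shattered point, and for each group give it two index features, its class and its rank. Add polynomial features with

$$k=\left\lceil\frac{m}{h\lfloor c/4\rfloor}\right\rceil=O(1+aN/h)=O(1+N/\sqrt h).$$

The number of features is $O(1+N/\log h+N/t+N/\sqrt h)=O(1+\Phi)$.

*Step 4: trees.* The tree for $q$ first handles the letters that overflow for its group. For each target, split the overflowing letters leading to it into at most $\lfloor c/4\rfloor$ sets of size at most $k$, and test these sets in turn.

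For the remaining letters, read the class. If the digit at $q$ identifies a heavy target, output that target. Otherwise read the rank. Given class and rank, the shattered point determines the letter, so the shattered features finish the computation with at most $h$ leaves per target.

A heavy target labels at most $c/4+h\le c$ leaves. Outside the overflow tests, a light target occurs only in classes whose digit at $q$ is its bundle. There are at most $h$ such classes, and together they contain at most $2d$ letters. The number of its leaves is therefore at most

$$\frac c4+h\sum_\Gamma(2\mu_\Gamma+h)\le\frac c4+\frac{4dh}{n}+h^3\le\frac c4+\frac c2+\frac c8<c .$$

Lemma 1 completes the proof. ∎

### B.2 Structure of an Arbitrary Emulation

A word $w$ acts on the layer's state by an affine map. Let $A_w$ be its linear part. Column $j$ of $A_w$ vanishes outside row $p_w(j)$.

**Proof of Lemma 2 (The Pattern Determines the Transition).** Let $F(w)$ denote either $p_w$ or $A_w$. In both cases, equality of $F$ is preserved by concatenation. We first prove:

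> (∗) If two words have equal $F$ and different permutations, then there are words $u_\gamma$, for $\gamma\in\mathrm{Alt}(Q)$, that all have the same $F$ and satisfy $\delta_{u_\gamma}=\gamma$.

Consider the set of $\gamma$ for which two words with equal $F$ induce $1$ and $\gamma$. Concatenating such pairs shows that the set is closed under products. Adding common prefixes and suffixes shows that it is closed under conjugation. It contains a nonidentity element, obtained by appending a common suffix to the given pair. By simplicity, it is all of $\mathrm{Alt}(Q)$.

Fix a pair for every group element and order these pairs. To form $u_\gamma$, concatenate one word from each pair, taking the second word only in the pair for $\gamma$. This proves (∗).

Suppose that the lemma fails. By (∗), there are words $w_\gamma$ inducing $\gamma$ that share one pattern. After appending a common power of $w_1$, we may assume that this pattern is idempotent. Let $\Omega$ be its image. Every $A_{w_\gamma}$ has range in $\mathbb C^\Omega$ and acts diagonally on that subspace. Hence $w_1w_\gamma w_{\gamma'}$ and $w_1w_{\gamma'}w_\gamma$ have the same linear part.

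Choose $\gamma$ and $\gamma'$ that do not commute, and apply (∗) again. We obtain words $u_\gamma$ that induce $\gamma$ and act as $x\mapsto Ax+v_\gamma$, with $A$ independent of $\gamma$.

Fix a 3-cycle $\theta$ and an integer $n$. Given $i\in[n]$ and $I\subseteq[n]$, let $\theta_j=\theta$ if $j=i$, and $\theta_j=1$ otherwise. Choose $\eta_j\in\mathrm{Alt}(Q)$, depending only on whether $j\in I$, so that $\theta$ fixes $\eta_j(q_0)$ exactly when $j\in I$. The word

$$\prod_{j=1}^n u_{\eta_j}\,u_{\theta_j}\,u_{\eta_j^{-1}}$$

returns the FSA to $q_0$ exactly when $i\in I$.

All $3n$ factors have the same linear part, so the final state is $A^{3n}x_0$ plus one term for each factor. It can therefore be written as $y_i+z_I$. Thus $y_i\in R_{q_0}-z_I$ exactly when $i\in I$. The translates of $R_{q_0}$ shatter $n$ points for every $n$, contradicting tameness. ∎

**Proof of Lemma 3 (Coordinates Carry Sets of States).** Let $E$ be the finite monoid of patterns of words. By Lemma 2, $\varphi(p_w)=\delta_w$ defines a homomorphism from $E$ onto $\mathrm{Alt}(Q)$.

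Take an element of $E$ with smallest image, let $\pi$ be its idempotent power, and let $\Omega$ be the image of $\pi$. By minimality, every element of $G=\pi E\pi$ permutes $\Omega$. Each is also determined by its restriction to $\Omega$, so $G$ is a permutation group on $\Omega$. Since $\varphi(\pi)=1$, we have $\varphi(G)=\mathrm{Alt}(Q)$.

Patterns preserve heads, so the orbits of $G$ have size at most $d$. Fact 4 gives $j\in\Omega$ for which $\varphi(G_j)$ is a proper subgroup. Its index is at most $d\le2^{N/4}<\frac12\binom N{\lfloor N/2\rfloor}$. By Fact 5, it leaves invariant a set $\Delta_*$ of size $\tau$, with $1\le\tau\le N/2$.

Consequently $\lambda_0(g(j))=\varphi(g)(\Delta_*)$ is well defined on the orbit of $j$ and is equivariant. It takes every $\tau$-subset as a value, so choose $j_\Delta$ with $\lambda_0(j_\Delta)=\Delta$. Put $\lambda(i)=\lambda_0(\pi(i))$ wherever this is defined. The domain of $\lambda$ lies in the head containing $j$, and

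$$\lambda(p_\sigma(j_\Delta))=\lambda_0(\pi p_\sigma\pi(j_\Delta))=\delta_\sigma(\Delta).$$

Finally, $d\ge\binom N\tau\ge N$. ∎

Neither proof uses the way in which patterns are generated. Both lemmas therefore also apply to hard selection.

### B.3 Lower Bounds

**Proof of the lower bound in Theorem 1.** Let $\beta$ be an integer with $3\le\beta\le N/4$, to be chosen below. Put $n=\lfloor N/(4\beta)\rfloor$, so that $n\beta\ge N/8$. Fix $2n$ disjoint blocks of $\beta$ states. They cover at most half of $Q$.

*The automata.* Two letters are fixed generators of $\mathrm{Alt}(Q)$. Each of the other $m'=m-2$ letters is *local*: it acts by an arbitrary even permutation on each block and fixes all other states. With $g=\beta!/2$, this defines $g^{2nm'}$ alternating FSAs. Suppose that all of them are emulated with parameters $(d,K)$.

*The relevant entries.* Apply Lemma 3 to one of these emulations. Choose a set $\Delta_0$ of $\tau-1$ states outside the blocks. For $q$ in a block, write $j_q=j_{\Delta_0\cup\{q\}}$, and say that row $i$ has *type* $q$ if $\lambda(i)=\Delta_0\cup\{q\}$. For every local letter $\sigma$, the row $p_\sigma(j_q)$ has type $\delta_\sigma(q)$.

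There are $d$ rows, each with at most one type. We can therefore select $n$ blocks that each have at most $r=\lfloor d/n\rfloor\le8\beta c$ rows with a type in the block. List these rows in increasing order for each selected block, repeating the last one to reach length $r$. For $q$ in a selected block and $\sigma$ local, $\delta_\sigma(q)$ is the type of the first listed row with maximal score in column $j_q$.

*The count.* The FSA is determined by the following data:

1. The selected blocks, with at most $4^n$ possibilities.
2. The types of the listed rows, with at most $\beta^{nr}\le\beta^d$ possibilities.
3. The action of the local letters on the other blocks, with $g^{nm'}$ possibilities.
4. The signs of all score differences between listed rows, for each local letter and each state in a selected block.

The differences in item 4 form a fixed system of at most $Z=m'n\beta r^2$ quadratic polynomials. Its variables are the selector vectors and the inspected dictionary entries, so their number is

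$$V=K(m'+n\beta r)\le K(m+\beta d).$$

With $x=\min\{m,N\}/K$, we have $Z/V\le r^2x$. Fact 2 gives

$$g^{nm'}\le4^n\beta^d\bigl(44(1+r^2x)\bigr)^V .$$

Since $m'\ge m/3$ and $\log g\ge\frac13\beta\log\beta$, taking logarithms yields

$$Nm\log\beta\le CK(m+\beta d)\log\bigl(2\beta c(1+x)\bigr)\tag{1}$$

for an absolute constant $C$. We use twice the elementary fact that $y\le C'(B+\log(1+y))$, with $B\ge1$, implies $y=O(B)$.

*Case $m\le d$.* Take $\beta=3$ and $y=m/(Kc)$. Then $x\le cy$, and (1) gives $y\le C'(\log2c+\log(1+y))$. Hence $K=\Omega(m/(c\log2c))=\Omega(\Phi)$.

*Case $m>d$.* Take $\beta=\max\{3,\lfloor a/4\rfloor\}$. Then $\beta\le N/4$, $\beta d\le3m$, $\log\beta=\Theta(\log a)$ and $x=N/K$. Inequality (1) gives

$$x\le C'\left(\frac{\log(2\beta c)}{\log\beta}+\log(1+x)\right).$$

Hence $x=O(\log(2ac)/\log a)$, which again means $K=\Omega(\Phi)$.

Since $K\ge1$, the theorem follows. ∎

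**Proof of the lower bound in Theorem 2.** Take all even permutations as letters and apply Lemma 3. Subtracting a sufficiently small positive multiple of $i$ from row $i$ of every dictionary matrix removes all ties without changing any pattern.

Identify $Q$ with $\mathbb Z_N$, and let $\Delta_q=\{q,\dots,q+\tau-1\}$. Since $\Delta_q\setminus\Delta_{q+1}=\{q\}$, the images of these $N$ sets determine a permutation. Distinct letters therefore have distinct tuples of winning rows in the columns $j_{\Delta_q}$.

The selector vectors lie in an affine space of dimension $K-1$. Fact 3 gives $N!/2\le2^Nd^{K-1}$. The claim follows from $N!\ge(N/e)^N$. ∎

### B.4 Consequences

We use two estimates. If $m\le d$, then $\Phi=\Theta(m/(c\log2c))$. If $m>d$, then $a>2$, and so $\Phi\ge N/\log4c$.

**Proof of Corollary 1.** The choice $d=N$ and $K=\min\{m,N+1\}$ gives the upper bound. For the lower bound, if $d>2^{N/4}$ then already $d^2=\Omega(N^3)$. Otherwise Lemma 3 gives $d\ge N$, and Theorem 1 applies. It yields $Kd^2=\Omega(mN^2c/\log2c)$ when $m\le d$, and $Kd^2=\Omega(N^3c^2/\log4c)$ when $m>d$. Both suffice because $c\ge1$. ∎

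**Proof of Corollary 2.** Put $y=m/K\ge2$. Fact 1, with $\ell=K-1$ and a suitable $h=O(y/\log y)$, supplies $m$ shattered points. Lemma 1 then gives $d=hN$.

Conversely, suppose that $d$ suffices. For small $\varepsilon$, the hypothesis forces $N\ge12$ and $Nm\le2^{N/4}$. We may thus assume $d\le2^{N/4}$, and then $d\ge N$. If $d<m$, then $\Phi\ge N/\log4c\ge N/\log m$. By Theorem 1, this contradicts $K\log m\le\varepsilon N$ for small $\varepsilon$. Hence $d\ge m$, and Theorem 1 gives $c\log2c=\Omega(y)$. It follows that $c=\Omega(y/\log y)$. ∎

**Proof of Proposition 2.** One pattern per letter suffices. For the lower bound, take $m$ distinct even permutations that include two generators of $\mathrm{Alt}(Q)$. In the head given by Lemma 3, two letters with the same pattern act identically on $\tau$-subsets, and hence on $Q$. That head therefore uses $m$ distinct patterns. ∎

**Proof of Proposition 3.** The case $N=1$ is trivial. Otherwise let $Q=[N]$, and consider $N+1$ basic maps: the identity, the transpositions $(1\ i)$, and the map that sends $2$ to $1$ and fixes all other states.

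Any map on $Q$ is obtained by merging each fiber into a representative, one state at a time, and then applying a permutation. Each merge and each transposition is a product of $O(1)$ basic maps. After padding with identities, every map thus has a fixed factorization of a common length $B=O(N)$.

The first layer uses one fixed pattern. It keeps the numerical codes of the last $2B$ letters in a shift register, with a zero diagonal entry that discards the oldest code. Empty slots are read as identity letters. One further coordinate rotates by a primitive $B$-th root of unity and records the time modulo $B$.

Divide time into intervals of length $B$. During each interval, feed the second layer the $B$ factors of the map induced by the preceding interval, using identities in the first interval. The required factor is a function of the first layer's state.

The second layer tracks an FSA with $N+1$ letters. One index feature and Lemma 1 give $K=2$ and $d=N(N+1)$. The readout applies the factors that have not yet been fed, followed by the letters of the current interval. Only finitely many joint states are reachable, so the readout regions can be taken finite. ∎

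## C Related Work

**Expressivity of PD-SSMs.** The closest results are the emulation guarantees of Terzić et al. (2025, 2026), which use one dictionary matrix per letter. Merrill et al. (2026) characterize PD recurrences by the class $\mathsf{NC}^1$ and separate them conditionally from diagonal-plus-low-rank recurrences. Merrill et al. (2024) and Shakerinava et al. (2026) establish limits of diagonal models. These analyses constrain the form of the transition matrices. Ours quantifies the mechanism that generates them.

**Geometry of Hardmax.** Counting sign patterns to bound a dimension goes back to the sign-rank argument of Alon et al. (1985). A related low-rank obstruction is the softmax bottleneck (Yang et al. 2018). The logarithmic saving in our constructions comes from Csikós et al. (2018); see Anthony (2026) for related bounds on nearest-prototype classifiers. Collapsing a tree into one test is the familiar lexicographic refinement of regular subdivisions, and the polynomial features use the neighborliness of the moment curve. These tools concern given classification problems. An SSM is free to choose its own state representation, and Lemmas 2 and 3 are what reduce an arbitrary choice to such a problem.

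**Algebraic Tools.** Passing to a group at an idempotent of minimal rank is standard in the theory of transformation monoids (Steinberg 2010). The use of simplicity in (∗) is in the spirit of Barrington (1989). The passage from a whole permutation group to a single coordinate is due to Babai (2016). Its dependence on orbit size alone makes our lower bounds independent of the number of heads.
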